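# A Short Proof of the Covering-Number Bound for Adversarial Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mustafa, Lei, and Kloft (2022) bounded the adversarial generalization error by an entropy integral of the ordinary loss class on an extended training set. We give a short, self-contained proof of their theorem, under the same assumptions and with smaller constants. The proof tracks one monotone function: the largest Rademacher complexity of the adversarial loss vectors inside a cube of radius $\epsilon$. The bounded-differences inequality limits how much this function grows when $\epsilon$ is doubled, and a single integration turns that limit into the entropy integral. We neither invoke Dudley's theorem nor construct a chain of approximations.

## 1. Introduction

A small, deliberate change to an input can alter the prediction of an accurate classifier (Szegedy et al., 2013). Adversarial training responds by minimizing the worst-case loss on the training set (Madry et al., 2018). One then needs to know whether a small worst-case loss carries over to new data. The main theorem of Mustafa et al. (2022, Theorem 4.8) gives such a guarantee for any model and attack whose loss is bounded and Lipschitz in the noise parameter.

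Its proof has several layers. First, a cover of a discretized loss class is extended to a cover of a function-valued class, and then converted into a cover of the adversarial loss class. Second, a refined form of Dudley's theorem is quoted. The usual proof of that result links covers at dyadic scales, bounds the links, and compares the resulting sum with an integral. Finally, a Rademacher generalization bound is quoted, which rests on symmetrization, two concentration arguments, and a union bound.

We simplify each layer, including the two that were quoted. Our contributions are the following:

- We replace the chaining construction by one inequality between the radii $\epsilon$ and $2\epsilon$, followed by a change of variables. This is the main simplification.
- We obtain the adversarial cover in one display, with no function-valued class.
- We use a single concentration inequality, apply it twice, and include its proof. No result of Mustafa et al. (2022) or of empirical process theory is assumed.
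- As a by-product, the constants $8$, $24$, and $\log(2/\delta)$ improve to $3$, $9$, and $\log(1/\delta)$.

Section 2 reviews earlier work, and Section 3 fixes the notation. Section 4 states the results, Section 5 specializes them, and Section 6 concludes. The complete proof is in Appendix A.

## 2. Related Work

We first recall work on adversarial generalization and then give the sources of the techniques we use.

**Generalization analysis of adversarial learning.** Khim & Loh (2018), Yin et al. (2019), and Awasthi et al. (2020) studied Rademacher complexity under additive attacks. Mustafa et al. (2022) reached general attacks by discretizing the noise set. That idea is theirs, as is the statement of Lemma 4.3 below, whose proof we only shorten. Xiao et al. (2024) constructed different covers for neural networks and again concluded with Dudley's theorem. We know of no other proof of the theorem considered here.

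**Entropy integrals.** The entropy integral is due to Dudley (1967). Srebro et al. (2010) and Bartlett et al. (2017) prove truncated versions by chaining. Other routes exist. Liu (2025) develops an information-theoretic approach. Pathak & Zhivotovskiy (2026) write the Gaussian width of a convex set as an integral over a continuous scale parameter, using local widths, and recover Dudley's bound through the analysis of least squares. These works pursue finer results and need more machinery than we do.

**Local complexities and unions.** The closest precursor of Lemma 4.4 is the inequality of Maurer et al. (2014) for the Rademacher complexity of a finite union, which they describe as already known. Our lemma is a recentered $\ell_\infty$ version, proved by the same concentration idea. Tracking expected suprema over balls of shrinking radius is familiar from the theory of majorizing measures (Talagrand, 1992). The Gaussian analogue of our function $\varphi$ is combined with covering numbers by Mourtada (2025) and Dospolova et al. (2026). Our change of variables is the classical one for Frullani integrals. We claim only the combination of these ingredients into the proof below.

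**Concentration and symmetrization.** Lemma A.1 is the bounded-differences inequality (Hoeffding, 1963; McDiarmid, 1989) together with its standard consequence for maxima. The symmetrization step is classical (Giné & Zinn, 1984; Mohri et al., 2018). The device of applying concentration once, to the difference between the uniform deviation and a data-dependent penalty, appears in Bartlett et al. (2002).

## 3. Problem Setup

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal Z=\mathcal X\times\mathcal Y$. We are given models $f(\cdot,w)$ indexed by $w\in\mathbb W$ and a loss $\ell$ with values in $[0,1]$. An attack is a map $A:\mathcal X\times\mathcal B\to\mathcal X$, where the noise set $\mathcal B$ lies in a normed space. We write $\eta$ for the noise and reserve $\delta$ for the failure probability. For $z=(x,y)$, put

$$g_w(z,\eta):=\ell\big(f(A(x,\eta),w),y\big),\qquad h_w(z):=\sup_{\eta\in\mathcal B}g_w(z,\eta).$$

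The population and empirical adversarial risks are

$$R_{\rm adv}(w):=\mathbb E_{z\sim\mathcal D}\,h_w(z),\qquad \hat R_{\rm adv}(w):=\frac1n\sum_{i=1}^n h_w(z_i).$$

As in Mustafa et al. (2022), we assume that for some $L>0$ and all $w,z,\eta,\eta'$,

$$|g_w(z,\eta)-g_w(z,\eta')|\le L\|\eta-\eta'\|. \tag{1}$$

We follow the usual convention, also implicit in the original, that the losses and suprema whose expectations we take are measurable. Logarithms are natural, and $[n]:=\{1,\dots,n\}$.

## 4. Main Results

We begin with the covering number that appears in the bound. It involves only the ordinary loss $g_w$.

**Definition 4.1** (Covering number)**.** For each $\epsilon>0$, fix any $\epsilon/(2L)$-cover $C_\epsilon\subset\mathcal B$ of the noise set. Let $\tilde{\mathcal G}_{\rm adv}:=\{g_w:w\in\mathbb W\}$ and $\tilde S_\epsilon:=\{(z_i,\eta):i\in[n],\ \eta\in C_\epsilon\}$. We write

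$$N(\epsilon):=\mathcal N_\infty(\epsilon/2,\tilde{\mathcal G}_{\rm adv},\tilde S_\epsilon)$$

for the least size of a family of arrays $M\in\mathbb R^{[n]\times C_\epsilon}$ such that, for every $w$, some member of the family satisfies

$$|g_w(z_i,\eta)-M_{i,\eta}|\le\epsilon/2\qquad\text{for all }i\in[n],\ \eta\in C_\epsilon. \tag{2}$$

If there is no finite family, then $N(\epsilon)=\infty$.

The proof works with the set of adversarial loss vectors

$$T_S:=\big\{(h_w(z_1),\dots,h_w(z_n)):w\in\mathbb W\big\}\subset[0,1]^n.$$

A *cube of radius $r$* is a set $c+[-r,r]^n$ with $c\in\mathbb R^n$.

**Definition 4.2** (Complexity at radius $r$)**.** Let $\sigma$ be uniform on $\{-1,1\}^n$. The Rademacher complexity of a nonempty bounded set $U\subset\mathbb R^n$ is $\mathfrak R(U):=\mathbb E_\sigma\sup_{u\in U}\frac1n\langle\sigma,u\rangle$. For a fixed sample $S$ and $r>0$, let

$$\varphi(r):=\sup\big\{\mathfrak R(U):\ \emptyset\ne U\subset T_S,\ U\text{ lies in a cube of radius }r\big\}.$$

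The function $\varphi$ is nondecreasing. Since $\mathbb E\sigma=0$, the quantity $\mathfrak R(U)$ is nonnegative and does not change when $U$ is translated. Moving the center of the cube to the origin, and noting that $T_S$ itself lies in a cube of radius $1/2$, we get

$$0\le\varphi(r)\le r\quad\text{for all }r>0,\qquad\qquad\varphi(r)=\mathfrak R(T_S)\quad\text{for }r\ge1/2. \tag{3}$$

Our first lemma is the only place where the adversary plays a role.

**Lemma 4.3.** *If $N(\epsilon)<\infty$, then $T_S$ is covered by $N(\epsilon)$ cubes of radius $\epsilon$.*

The second lemma bounds a difference quotient of $\varphi$ by the integrand of the entropy integral.

**Lemma 4.4.** *For every $\epsilon>0$,*

$$\frac{\varphi(2\epsilon)-\varphi(\epsilon)}{\epsilon}\le\sqrt{\frac{8\log N(\epsilon)}{n}}.$$

When the left-hand side is integrated, everything cancels except two boundary terms, and (3) controls both. This leads to the generalization bound.

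**Theorem 4.5.** *Suppose that $\ell$ takes values in $[0,1]$ and that (1) holds. For $\delta\in(0,1)$, the following holds with probability at least $1-\delta$, simultaneously for all $w\in\mathbb W$:*

$$R_{\rm adv}(w)\le\hat R_{\rm adv}(w)+3\sqrt{\frac{\log(1/\delta)}{2n}}+\inf_{\alpha>0}\left(3\alpha+\frac{9}{\sqrt n}\int_\alpha^1\sqrt{\log\mathcal N_\infty(\epsilon/2,\tilde{\mathcal G}_{\rm adv},\tilde S_\epsilon)}\,d\epsilon\right).$$

*Remark 4.6.* Theorem 4.8 of Mustafa et al. (2022) is this inequality with $\log(2/\delta)$, $8\alpha$, and $24$ in place of $\log(1/\delta)$, $3\alpha$, and $9$, so it follows term by term. The covering number is the same data-dependent quantity. We have only made the dependence of the extended training set on $\epsilon$ visible.

*Remark 4.7.* The sets $C_\epsilon$ may be unrelated at different scales, so $N(\epsilon)$ need not be monotone. The proof requires no regularity of it. If $N$ is not measurable in $\epsilon$, the theorem holds with the lower integral, because the left-hand side in Lemma 4.4 is measurable.

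*Remark 4.8.* The table compares the two proofs, with the results quoted by the original unfolded.

| Step | Original proof | This proof |
|---|---|---|
| Removing the adversary | Function-valued class, piecewise-constant extension, two transfers of covers | Row suprema of an array |
| Reaching the integral | Dyadic covers, a chain for each function, a maximal inequality for the links, a sum-to-integral comparison, a depth chosen to match $\alpha$ | One maximal inequality, one change of variables |
| Reaching the population risk | Symmetrization, two concentration events, a union bound | Symmetrization, one concentration event |

Our argument still uses all scales, but it never relates one cover to another. It exploits the fact that the theorem concerns $\ell_\infty$-covers: inside a cube, the bounded-differences condition holds automatically. The original proof passes through the more general $\ell_2$ form of Dudley's theorem, which we do not need.

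## 5. Applications

The covering estimates of Mustafa et al. (2022, Section 5) treat linear classifiers and neural networks under additive and spatial attacks. On the interval $[1/n,1]$, each has the form $\log N(\epsilon)\le Q^2/\epsilon^2$, where $Q$ collects norm bounds, dimensions, and logarithmic factors. Taking $\alpha=1/n$ in Theorem 4.5 and using $\int_{1/n}^1d\epsilon/\epsilon=\log n$ handles all such estimates.

**Corollary 5.1.** *Under the assumptions of Theorem 4.5, suppose that $\log N(\epsilon)\le Q^2/\epsilon^2$ for some $Q\ge0$, every sample, and all $\epsilon\in[1/n,1]$. Then, with probability at least $1-\delta$, every $w\in\mathbb W$ satisfies*

$$R_{\rm adv}(w)\le\hat R_{\rm adv}(w)+3\sqrt{\frac{\log(1/\delta)}{2n}}+\frac3n+\frac{9Q\log n}{\sqrt n}.$$

## 6. Conclusion

We proved the main generalization bound of Mustafa et al. (2022) from symmetrization and the bounded-differences inequality. The adversary enters through one triangle inequality, and the entropy integral comes from integrating a difference quotient of a monotone function. We did not address their separate fast-rate bound for smooth losses.

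## A. Proofs of the Results in Section 4

We first state the one concentration inequality we need. Its textbook proof is included so that the whole argument can be checked here.

**Lemma A.1** (Hoeffding 1963; McDiarmid 1989)**.** *Let $F_1,\dots,F_m$ be bounded measurable functions of independent random variables $\xi_1,\dots,\xi_n$. Suppose that changing one variable changes each $F_j$ by at most $b/n$, where $b>0$. Then:*

*(a) $\mathbb E\max_jF_j\le\max_j\mathbb EF_j+b\sqrt{\dfrac{\log m}{2n}}$.*

*(b) For $\delta\in(0,1)$, with probability at least $1-\delta$, we have $F_1\le\mathbb EF_1+b\sqrt{\dfrac{\log(1/\delta)}{2n}}$.*

*Proof.* Let $Y$ be centered, with values in an interval of length $b/n$, and put $\psi(\lambda)=\log\mathbb Ee^{\lambda Y}$. Then $\psi(0)=\psi'(0)=0$. Also $\psi''\le b^2/(4n^2)$, since $\psi''(\lambda)$ is the variance of a distribution on that interval. Hence $\psi(\lambda)\le\lambda^2b^2/(8n^2)$.

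By independence, this applies conditionally on $\xi_1,\dots,\xi_{k-1}$ to each increment $\mathbb E[F_j\mid\xi_1,\dots,\xi_k]-\mathbb E[F_j\mid\xi_1,\dots,\xi_{k-1}]$. The tower property gives $\mathbb Ee^{\lambda(F_j-\mathbb EF_j)}\le e^{\lambda^2b^2/(8n)}$. For $\lambda>0$, the inequalities of Jensen and Markov now yield

$$e^{\lambda\,\mathbb E\max_j(F_j-\mathbb EF_j)}\le m\,e^{\lambda^2b^2/(8n)},\qquad\mathbb P(F_1-\mathbb EF_1>t)\le e^{-\lambda t+\lambda^2b^2/(8n)}.$$

Optimizing over $\lambda$ proves (a) and (b). □

We next prove the two lemmas of Section 4, for a fixed sample $S$.

*Proof of Lemma 4.3.* Take a smallest family as in Definition 4.1. To each of its arrays $M$, assign the center $c\in\mathbb R^n$ given by $c_i=\sup_{\eta\in C_\epsilon}M_{i,\eta}$. Given $w$, choose $M$ satisfying (2). By (1) and (2), for every $i$,

$$|h_w(z_i)-c_i|\le\Big|\sup_{\eta\in\mathcal B}g_w(z_i,\eta)-\sup_{\eta\in C_\epsilon}g_w(z_i,\eta)\Big|+\sup_{\eta\in C_\epsilon}|g_w(z_i,\eta)-M_{i,\eta}|\le L\cdot\frac{\epsilon}{2L}+\frac\epsilon2=\epsilon.\qquad\square$$

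*Proof of Lemma 4.4.* We may assume $N(\epsilon)<\infty$. Let $U\subset T_S$ be nonempty and contained in a cube with center $c$ and radius $2\epsilon$. By Lemma 4.3, $U$ is a union of $m\le N(\epsilon)$ nonempty sets $U_j$, each contained in a cube of radius $\epsilon$. Put

$$F_j(\sigma):=\sup_{u\in U_j}\frac1n\langle\sigma,u-c\rangle.$$

By translation invariance, $\mathbb EF_j=\mathfrak R(U_j)\le\varphi(\epsilon)$ and $\mathbb E\max_jF_j=\mathfrak R(U)$. Since $|u_i-c_i|\le2\epsilon$, flipping one sign changes $F_j$ by at most $4\epsilon/n$. Lemma A.1(a) gives

$$\mathfrak R(U)\le\varphi(\epsilon)+4\epsilon\sqrt{\frac{\log N(\epsilon)}{2n}}.$$

Taking the supremum over $U$ proves the claim. □

It remains to integrate and to pass to the population risk.

*Proof of Theorem 4.5.* For $\epsilon\ge1$, the constant array $1/2$ shows that $N(\epsilon)=1$. It therefore suffices to consider $\alpha\in(0,1]$. Integrate Lemma 4.4, substitute $r=2\epsilon$ in the term containing $\varphi(2\epsilon)$, and apply (3):

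$$\begin{aligned}\sqrt{\frac8n}\int_\alpha^1\sqrt{\log N(\epsilon)}\,d\epsilon&\ge\int_\alpha^1\frac{\varphi(2\epsilon)-\varphi(\epsilon)}{\epsilon}\,d\epsilon\\&=\int_1^2\frac{\varphi(r)}r\,dr-\int_\alpha^{2\alpha}\frac{\varphi(r)}r\,dr\;\ge\;\mathfrak R(T_S)\log2-\alpha.\end{aligned}$$

Since $2/\log2<3$ and $2\sqrt8/\log2<9$, every sample $S$ and every $\alpha\in(0,1]$ satisfy

$$2\mathfrak R(T_S)\le3\alpha+\frac9{\sqrt n}\int_\alpha^1\sqrt{\log N(\epsilon)}\,d\epsilon. \tag{4}$$

Now let $\Delta(S):=\sup_w\big(R_{\rm adv}(w)-\hat R_{\rm adv}(w)\big)$, and let $(z_1',\dots,z_n')$ be an independent copy of $S$. Then

$$\mathbb E\Delta(S)\le\mathbb E\sup_w\frac1n\sum_{i=1}^n\big(h_w(z_i')-h_w(z_i)\big)=\mathbb E\sup_w\frac1n\sum_{i=1}^n\sigma_i\big(h_w(z_i')-h_w(z_i)\big)\le2\,\mathbb E\,\mathfrak R(T_S).$$

The first step is Jensen's inequality. The second holds because exchanging $z_i$ and $z_i'$ preserves the joint distribution. The third splits the supremum and uses that $-\sigma$ is distributed as $\sigma$.

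Thus $F(S):=\Delta(S)-2\mathfrak R(T_S)$ has mean at most zero. Because $h_w$ takes values in $[0,1]$, replacing one $z_i$ changes each of $\Delta(S)$ and $\mathfrak R(T_S)$ by at most $1/n$, and hence changes $F$ by at most $3/n$. By Lemma A.1(b), with probability at least $1-\delta$,

$$\Delta(S)\le2\mathfrak R(T_S)+3\sqrt{\frac{\log(1/\delta)}{2n}}.$$

This event does not depend on $\alpha$. Inserting (4) and taking the infimum over $\alpha$ proves the theorem. □
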